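# The Transient Cost of Learning Beyond the Worst Case: A Cube-Root Barrier to Instance Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund, Lykouris and Weng showed that the transient cost of learning for a queue with $K$ unknown servers and traffic slackness $\varepsilon$ is $\tilde\Theta(K/\varepsilon)$ in the worst case, and asked for guarantees beyond the worst case. We determine how far such guarantees can go. Our benchmark is the best policy that knows the list of service rates but not which server has which rate.

We give a formula for this benchmark on every instance with arrival rate in $[1/4,3/4]$, tight up to powers of $\ln K$ and the $\Theta(1/\varepsilon)$ queue length under full information. The formula shows that postponing exploration can save a polynomial factor. We then prove that no single policy can track the benchmark: every policy loses a factor $\tilde\Omega(K^{1/3})$ on some instance, even in arbitrarily heavy traffic. A policy that knows only $K$ loses at most $\tilde O(K^{1/3})$ on every instance, so the exponent $1/3$ is exact.

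## 1 Introduction

A scheduler that does not know the speeds of its servers must learn them while jobs accumulate. In the basic model, jobs join one queue at rate $\lambda$. In each period a decision maker (DM) tries one of $K$ servers, whose success probabilities $\mu_1,\dots,\mu_K$ are unknown. The queue can be stabilized when the traffic slackness $\varepsilon=\max_k\mu_k-\lambda$ is positive.

Freund, Lykouris and Weng [FLW] measure the resulting congestion by the *transient cost of learning in queueing* (TCLQ). This is the largest excess, over all horizons, of a policy's expected time-averaged queue length over that of the policy that always uses the fastest server. They prove a worst-case lower bound of $\Omega(K/\varepsilon)$ and show that UCB matches it up to a logarithm.

Their lower bound uses one particular list of rates, and they name guarantees beyond the worst case as a direction for future work. The strongest natural guarantee is *instance optimality*: doing nearly as well as an *informed* policy, which knows $\lambda$ and the list of rates but not the labels of the servers. This leads to two questions.

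*1. What is the smallest transient cost of learning on a given instance?*

*2. Can one policy come close to it on all instances?*

### 1.1 Our contribution

**The optimal cost of every instance (Theorem 1).** We give an explicit formula for the cost of the best informed policy. Here are three of its values, up to powers of $\ln K$. In each instance one server has rate $\lambda+\varepsilon$.

| Rates of the other servers | Optimal cost |
|---|---|
| all $\lambda-\varepsilon$, as in [FLW] | $K/\varepsilon$ |
| all $\lambda$ | $K^{1/2}/\varepsilon$ |
| half $\lambda-\varepsilon$, half $\lambda$ | $K^{2/3}/\varepsilon$ |

The last row is the surprising one. Informally, finding the fast server still takes $K/\varepsilon^2$ periods and builds a backlog of $K/\varepsilon$, as in the first row. But TCLQ is a time average. The DM can first wait for $t$ periods on a server of rate $\lambda$, with a backlog of $\sqrt t$, and only then search. The cost is $\sqrt t+K^2/(\varepsilon^3t)$, whose minimum has order $K^{2/3}/\varepsilon$.

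**A polynomial barrier to instance optimality (Theorem 2).** A late search pays off only if it finds a server that quickly clears the backlog. We show that an uninformed policy cannot resolve this risk. Every policy, even a randomized one, is worse than the informed optimum by a factor $\tilde\Omega(K^{1/3})$ on some instance.

**A matching policy (Theorem 3).** One policy, which knows only $K$, is within $\tilde O(K^{1/3})$ of the informed optimum on every instance. The guarantee of [FLW] implies a factor $O(K\ln(K/\varepsilon))$. The logarithmic factors in our theorems do not depend on $\varepsilon$.

### 1.2 Related work

The closest work is [FLW], whose model and metric we use. Their satisficing regret, which charges a server only for falling below an aspiration level, also underlies our upper bounds. Queueing regret is studied in [KSJS, SSM] and more recently in [BL, LK], mainly through its dependence on the horizon. The instance-dependent lower bound of [KSJS] concerns consistent policies and gives a TCLQ bound of order at most $K\ln(1/\varepsilon)$, as explained in [FLW].

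Comparing with an algorithm that knows the instance up to relabeling is standard in best-arm identification, where one algorithm comes within logarithmic factors of this benchmark [CLQ, SJR]. Our Lemma 5 adapts the arm-swapping arguments of that literature, and our search costs resemble the sample complexities in [KJ]. For cumulative regret, [ZN] prove a polynomial barrier to adapting to the number of best arms, which disappears when the best mean is known. A queue has an observable target, its arrival rate, and our barrier comes instead from the timing of exploration.

Our policies use three known devices: repeated one-sided tests of random arms [BCZHS, JHR], boundaries made of several lines [HRMS], and sweeps over geometric scales [LSZ].

## 2 Model: single-queue multi-server systems

### 2.1 Model dynamics

The queue starts with $Q(1)=0$. In period $t$ the DM picks a server $J(t)$ or the null server $\perp$, which has rate zero and is the only option when $Q(t)=0$. Then
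$$Q(t+1)=Q(t)-S_{J(t)}(t)+A(t),$$
where the $A(t)$ and $S_k(t)$ are independent Bernoulli variables with means $\lambda$ and $\mu_k$. The DM observes $A(t)$ and $S_{J(t)}(t)$ and may randomize. A period with $J(t)\ne\perp$ is a *pull*.

Throughout, $K\ge2$, $\lambda\in[1/4,3/4]$, $\varepsilon>0$ and $\ell=1+\ln K$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Each server $k$, including $\perp$, has *margin* $x_k=\mu_k-\lambda$ and *deficit* $d_k=\max(-x_k,0)$. Sums and sets of servers exclude $\perp$.

For lower bounds, let $D(t)=\sum_{s\le t}d_{J(s)}$ and $G(t)=\sum_{s\le t}\max(x_{J(s)},0)$. Then
$$Q(t+1)=D(t)-G(t)+M(t),\tag{1}$$
where $M$ is a martingale with increments bounded by $2$ and conditional variances in $[3/16,1/2]$. By Fact 1 in the appendix, $\Pr\{M(t)\ge c_0\sqrt t\}\ge c_0$ for an absolute constant $c_0\in(0,1)$.

For upper bounds, we use policies that pull whenever the queue is nonempty, and we index time by pulls. At the $n$-th pull, let $Z_n$ be the queue length, $x(n)$ the margin of the chosen server, and $Y_n\in[-1,1]$ the service minus the arrival. Then $\xi_n=x(n)-Y_n$ is a martingale difference. Since $Z_1=1$ and $Z_{n+1}=\max(1,Z_n-Y_n)$,
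$$Z_{n+1}=1+\max_{0\le i\le n}\sum_{j=i+1}^n(-Y_j),\qquad \sum_{t\le T}Q(t)\le\sum_{n\le T}Z_n.\tag{2}$$

### 2.2 Objective: instance optimality

For a fixed instance $(\lambda,\boldsymbol\mu)$, define
$$\mathrm{Cost}(\pi)=\max_{\text{relabelings of the servers}}\ \sup_{T\ge1}\ \frac1T\sum_{t\le T}\mathbb E\,Q(t),\qquad \mathrm{OPT}=\inf_\pi\mathrm{Cost}(\pi).$$
The infimum includes policies tailored to the instance.

Always using the fastest server is optimal for every horizon (see [FLW]). Under that policy $\mathbb E\,Q(t)$ increases to the stationary mean $q=\lambda(1-\lambda)/\varepsilon$. Hence, with TCLQ also maximized over relabelings,
$$\max\{\mathrm{TCLQ}(\pi),q\}\le\mathrm{Cost}(\pi)\le\mathrm{TCLQ}(\pi)+q.\tag{3}$$
So Cost equals $\mathrm{TCLQ}+1/\varepsilon$ up to constants. The upper bounds in [FLW] are also proved for this quantity.

## 3 Optimal transient cost of learning for every instance

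For nonzero $y\in[-1,\varepsilon]$ and for $\theta\in(0,\varepsilon]$, let $m(y)=|\{k:x_k\ge y\}|$ and
$$W(y)=\frac1{m(y)}\sum_k\frac{d_k}{(d_k+|y|)^2},\qquad L(\theta)=\frac1{m(\theta)}\sum_k\frac1{\theta(d_k+\theta)}.$$
Here $W(y)$ represents the service lost while finding a server of margin $y$. The time to find a server of margin $\theta$ and recover that loss is represented by $L(\theta)$. Term by term,
$$W(y)\le\frac K{m(y)|y|},\qquad \max\Big\{\frac1{\theta^2},\frac{W(\theta)}\theta\Big\}\le L(\theta)\le\frac K{m(\theta)\theta^2}.\tag{4}$$

Call $(\delta,\theta,t)$ *admissible* if $0<\delta\le1$, $0<\theta\le\varepsilon$ and $t\ge L(\theta)$. Define
$$H(\delta,\theta,t)=\underbrace{\frac1\delta+\delta t+W(-\delta)}_{\text{waiting for $t$ periods}}+\underbrace{\frac{W(\theta)L(\theta)}t}_{\text{searching afterwards}},$$
and let $H$ be its infimum over admissible triples.

**Theorem 1.** *For every instance, $\ \ell^{-5}H\lesssim\mathrm{OPT}\lesssim\ell^2H$.*

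The upper bound comes from a policy with a waiting stage and a search stage.

**Lemma 1.** *For every admissible triple, some policy has $\mathrm{Cost}\lesssim\ell^2H(\delta,\theta,t)$.*

For the lower bound we recover the same two stages from an arbitrary policy $\pi$ of finite cost. Let $B=\max\{1,\mathrm{Cost}(\pi)\}$, so that $B\lesssim\mathrm{Cost}(\pi)$ by (3). Run $\pi$ with the servers labeled uniformly at random. Every expected time-averaged queue length is then at most $B$.

**Lemma 2.** *There are an integer $T$ with $B\le T\lesssim B^2$ and a number $\delta\in(0,1]$ such that*
$$\Pr\{G(2T)\ge2B\}>c_0/2\qquad\text{and}\qquad 1/\delta+\delta T+W(-\delta)\lesssim B.$$

**Lemma 3.** *If $B\le K/\varepsilon$, then for this $T$ there is $\theta\in(0,\varepsilon]$ with $(W(\theta)+B)L(\theta)\lesssim\ell^5BT$.*

*Proof of Theorem 1.* Lemma 1 is the upper bound. If $B>K/\varepsilon$, then (4) gives $H\le H(\varepsilon,\varepsilon,K/\varepsilon^2)\le4B$. Otherwise take $\delta,T,\theta$ from Lemmas 2 and 3, and let $t=\max\{T,L(\theta)\}$. Then $T\le t\lesssim\ell^5T$, so $H(\delta,\theta,t)\lesssim\ell^5B$. ∎

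**Remark 1.** The table in Section 1.1 follows from $1/\delta+\delta t\ge2\sqrt t$. In all three rows $L(\theta)\gtrsim K/\varepsilon^2$, which gives the lower bound in the second row. In the third row we also have $W(\theta)\gtrsim K/\varepsilon$. In the first row, either $\delta\ge\varepsilon$ and $\delta t\gtrsim K/\varepsilon$, or $\delta<\varepsilon$ and $W(-\delta)\gtrsim K/\varepsilon$. The upper bounds use $\theta=\varepsilon$, with $\delta=\varepsilon$ in the first row and $\delta=t^{-1/2}$ in the others.

### 3.1 A policy that waits and then searches (Lemma 1)

Fix a target $y$ and put $u=|y|$. A *trial* draws a uniformly random server and pulls it repeatedly. Let $X_n$ be the sum of the $Y$'s over its first $n$ pulls. The trial ends as soon as
$$X_n\le(y-2^{i-1}u)\,n-\frac{i+2}{2^iu}\quad\text{for some integer }i\ge0.$$
The routine $\mathrm{Search}(y)$ runs independent trials one after another. A trial may last forever.

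Call a server *poor* if $x_k\le y-3u/4$. Let $N$ be the total number of pulls of poor servers in $\mathrm{Search}(y)$, and let $R$ be the sum of the deficits of these pulls. Write $F(\theta)=\ell W(\theta)+\sqrt{L(\theta)}$.

**Lemma 4.** *In $\mathrm{Search}(y)$, each server is drawn at most $4/(3m(y))$ times in expectation, and $\mathbb ER\lesssim\ell W(y)+1/u$. If $y=\theta>0$, then $\mathbb ER^2\lesssim F(\theta)^2$ and $\mathbb EN^2\lesssim L(\theta)^2$, and the squared lengths of the trials of poor servers have expected sum $\lesssim L(\theta)/\theta^2$.*

*Proof.* By Fact 2, a trial of a server with $x_k\ge y$ ends with probability at most $\sum_{i\ge0}e^{-(i+2)}<1/4$. So each trial is infinite with probability at least $p=3m(y)/(4K)$. This gives the first claim.

Let $n_k$ be the length of a trial of a poor server $k$. The gap $\Delta=y-x_k$ is within constant factors of $d_k+u$. Take the largest $i\ge0$ with $2^{i-1}u\le2\Delta/3$. Relative to line $i$, the walk has drift at most $-\Delta/3$ and starts at height $\lesssim\Lambda_k/\Delta$, where $\Lambda_k=\ln(e+d_k/u)$. Hoeffding's inequality gives $\Pr\{n_k>s\}\le e^{-\Delta^2s/72}$ for integers $s\ge C\Lambda_k/\Delta^2$. Thus $\mathbb En_k^2\lesssim\Lambda_k^2/(d_k+u)^4$. Since $\Lambda_k^2\lesssim(d_k+u)/u$,
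$$\mathbb En_k+u^2\,\mathbb En_k^2+\mathbb E(d_kn_k)^2\lesssim\frac1{u(d_k+u)}.$$
Separating the cases $d_k\le K^2u$ and $d_k>K^2u$ also gives
$$\mathbb E\,d_kn_k\lesssim\frac{\ell\, d_k}{(d_k+u)^2}+\frac1{Ku}.$$

For a nonnegative cost $c$ per trial, the total cost of the search has mean at most $\mathbb Ec/p$ and second moment at most $\mathbb Ec^2/p+2(\mathbb Ec/p)^2$. Apply this with $c$ equal to $n_k$, $n_k^2$ or $d_kn_k$ on poor servers and zero on the others, and use $L(\theta)\ge\theta^{-2}$. ∎

*Proof of Lemma 1.* Run $\mathrm{Search}(-\delta)$ for $\lceil t\rceil$ pulls, then run $\mathrm{Search}(\theta)$ forever. Let $R_0$ be the value of $R$ for the first search, and let $N,R$ refer to the second.

Put $r=1/(8\sqrt t)$, so that $r\le\theta/8$ by (4), and write $-Y_j=(\xi_j-r)+(r-x(j))$. The positive parts of $r-x(j)$ in the first stage sum to at most $(r+2\delta)\lceil t\rceil+R_0$. In the second stage, $r-x(j)$ is at most $r+d_k$ on a poor server $k$ and at most $-\theta/8$ on any other. So (2) gives
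$$Z_{n+1}\le1+U_n+(r+2\delta)\lceil t\rceil+R_0+rN+V_n.\tag{5}$$
Here $U$ and $V$ start at zero and are reflected at zero. The increments of $U$ are $\xi_j-r$. The process $V$ moves only in the second stage, by $d_k$ on a poor server and by $-\theta/8$ otherwise.

By Fact 3 and Lemma 4, the terms of (5) other than $V_n$ have total mean $\lesssim\sqrt t+\delta t+1/\delta+\ell W(-\delta)$.

We have $V_n\le R$, and $V_n>0$ for at most $N+8R/\theta$ indices $n$. By Cauchy–Schwarz, Lemma 4 and (4),
$$\sum_n\mathbb EV_n\lesssim F(\theta)L(\theta)+F(\theta)^2/\theta\lesssim\ell^2W(\theta)L(\theta)+L(\theta)^{3/2}.$$
Since $V_n=0$ for $n\le t$, every time average of $\mathbb EV_n$ is at most this sum divided by $t$. Finally, $L(\theta)^{3/2}/t\le\sqrt t\le1/\delta+\delta t$. ∎

### 3.2 Servers with similar rates are pulled similarly

We return to the random labeling, and index servers by their true identities. Fix a horizon $\bar T$. For $z>0$ let $\tau_z=\min\{t:D(t)\ge z\}$, which may be infinite. For an integer $s\ge0$, let $N_k(z,s)$ count the pulls of server $k$ up to period $\min\{\bar T,\tau_z+s\}$.

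**Lemma 5.** *If $0<u\le2$ and $|x_g|,|x_b|\le2u$, then*
$$\mathbb E\min\{N_g(z,s),u^{-2}\}\lesssim\mathbb E\min\{N_b(z+1/u,s),u^{-2}\}.$$

*Proof.* Assume $g\ne b$. Let $n=\max\{1,\lfloor cu^{-2}\rfloor\}$ for a small absolute constant $c$. Since $n$ and $u^{-2}$ are within constant factors, it suffices to prove the claim with both counts truncated at $n$.

Condition on the labels of all other servers, so that only the order of $g$ and $b$ is unknown. Let $D^\circ$ be $D$ without the pulls of this pair, with $D^\circ(t)=0$ for $t\le 0$. It is now a function of the observed history. Call a pull of the pair in period $t\le\bar T$ *counted* if it is among the pair's first $n$ pulls and $D^\circ(t-s-1)<z$. Whether a pull is counted is known before its outcome.

The number $\nu$ of counted pulls is at least $\min\{N_g(z,s),n\}$. Before a counted pull, the pair has added at most $2u(n-1)\le1/u$ to $D$. So the number $\nu_b$ of counted pulls of $b$ is at most $\min\{N_b(z+1/u,s),n\}$. It remains to show that $\mathbb E\nu\lesssim\mathbb E\nu_b$.

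If $n=1$, symmetry gives $\mathbb E\nu=2\,\mathbb E\nu_b$. Otherwise $nu^2\le c$, and both rates lie in $[1/8,7/8]$. The posterior log-odds of the two orders start at zero and change only at pulls of the pair. Given the true order, each increment is $O(u)$ and has conditional mean $O(u^2)$.

For small $c$, the total drift over the counted pulls is therefore at most $1$ in absolute value. By Doob's inequality, the log-odds leave $[-2,2]$ during these pulls with probability at most $Cu^2\,\mathbb E\nu$. While they are in $[-2,2]$, a pull of the pair goes to $b$ with posterior probability at least $1/(1+e^2)$. Hence
$$\mathbb E\nu\le(1+e^2)\,\mathbb E\nu_b+Cnu^2\,\mathbb E\nu.$$
Taking $c\le1/(2C)$ finishes the proof. ∎

For $0<\theta\le1$, define
$$\mathcal N_\theta=\{k:|x_k|\le2\theta\},\qquad w_\theta=\sum_k\frac{d_k}{(d_k+\theta)^2},\qquad f_g(z,s)=\mathbb E\min\{1,\theta^2N_g(z,s)\}.$$

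**Lemma 6.** *For every $g\in\mathcal N_\theta$,*
$$f_g(z,s)\lesssim\frac{z+1/\theta}{w_\theta}+\frac{\theta^2s}{|\mathcal N_\theta|},\qquad f_g(\infty,0)\lesssim\frac{\theta^2\bar T}{|\mathcal N_\theta|}.$$

*Proof.* For $d_b>0$, Lemma 5 with $u=d_b+\theta$ gives $f_g(z,0)/(d_b+\theta)^2\lesssim\mathbb EN_b(z+1/\theta,0)$. Multiply by $d_b$ and sum over $b$. The right side is then at most $z+1/\theta+1$, which proves the first bound for $s=0$.

Next, Lemma 5 with $u=\theta$, summed over $b\in\mathcal N_\theta$, gives
$$|\mathcal N_\theta|\,f_g(z,s)\lesssim\sum_{b\in\mathcal N_\theta}f_b(z+1/\theta,s).$$
This sum is at most $\theta^2s+\sum_{b\in\mathcal N_\theta}f_b(z+1/\theta,0)$, so the case $s=0$ yields the first bound. The sum is also at most $\theta^2\bar T$, which yields the second. ∎

### 3.3 Lower bound in the waiting stage (Lemma 2)

Consider the powers of two $T$ with $\Pr\{G(T)\ge2B\}\le c_0/2$. These include $T=1$. For any such $T$, averaging gives an integer $t\in[T/2,T]$ with $\mathbb EQ(t+1)\le4B$. By (1), $Q(t+1)\ge c_0\sqrt t-2B$ with probability at least $c_0/2$. Hence $T\lesssim B^2$.

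Take the largest such $T$, together with its $t$. Then $\Pr\{G(2T)\ge2B\}>c_0/2$. Since $G(2T)\le2T$, this also shows $T\ge B$.

Apply Markov's inequality to $Q(t+1)$ and Chebyshev's inequality to $M(t)$. By (1), there is an absolute constant $C$ such that $D(t)+G(t)\le CB$ with probability at least $1/4$. Let $\delta=2CB/t$. If $\delta\ge1/4$, then $T\lesssim B$, and the lemma holds with $\delta=1$ because $W(-1)\le1$.

Suppose $\delta<1/4$. On the event above, at least $t/2$ of the first $t$ periods have $|x_{J(s)}|\le\delta$. These periods are pulls, because $|x_\perp|\ge1/4$. They precede $\tau_{CB+1}$ and involve at most $m(-\delta)$ servers, all in $\mathcal N_\delta$. Lemma 6 with $\theta=\delta$ and $\bar T=t$ gives
$$\frac14\min\Big\{1,\frac{\delta^2t}2\Big\}\le\sum_{g:\,|x_g|\le\delta}f_g(CB+1,0)\lesssim\frac{B+1/\delta}{W(-\delta)}.$$
Since $t\lesssim B^2$, the left side is $\gtrsim1$ and $1/\delta\lesssim B$. So $W(-\delta)\lesssim B$. The bound $\delta T\lesssim B$ holds by the choice of $\delta$. ∎

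### 3.4 Lower bound in the search stage (Lemma 3)

We show that the servers which drain the queue can be found only after a large loss of service. We then bound the area under the queue length from below.

Take $\bar T=4T$, and let $\theta_{\min}$ be the largest power of two that is at most $B/(4T)$. Servers with margins below $\theta_{\min}$ contribute at most $B$ to $G(4T)$. Group the others into classes with margins in $[\theta,2\theta)$, where $\theta\ge\theta_{\min}$ is a power of two. Every class satisfies
$$1/\theta\lesssim T/B\lesssim B.\tag{6}$$
Since $\varepsilon\le K/B$, the number $I$ of nonempty classes is $\lesssim\ell$.

For a class $\theta$, abbreviate $W=W(\theta)$ and $L_0=|\mathcal N_\theta|/(m(\theta)\theta^2)$. Splitting the sum in $L(\theta)$ according to $|x_k|\le2\theta$, $x_k<-2\theta$ and $x_k>2\theta$ gives $L(\theta)\lesssim L_0+W/\theta+1/\theta^2$. By (6), it suffices to find a class with
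$$(W+B)L_0+(W+B)^2/\theta\lesssim I^5BT.\tag{7}$$

Call a class *productive at time $t$* if its pulls contribute at least $B/I$ to $G(t)$. If no class is productive at a time $t\le4T$, then $G(t)<2B$.

A productive class has had at least $B/(2I\theta)$ pulls. By (6), the quantities $\min\{1,\theta^2\cdot\text{number of pulls}\}$ of its servers then sum to $\gtrsim1/I$. The class has at most $m(\theta)$ servers, so Markov's inequality and Lemma 6 give
$$\Pr\{\text{productive at }\min(4T,\tau_z+s)\}\lesssim I\Big(\frac{z+B}W+\frac s{L_0}\Big),\qquad \Pr\{\text{productive at }4T\}\lesssim\frac{IT}{L_0}.\tag{8}$$

Let $\kappa=c/I^2$. For a small absolute constant $c$ and a large absolute constant $C_1\ge1$, the following hold together with positive probability.

- **(a)** $G(2T)\ge2B$.
- **(b)** $|M(t)|\le C_1B$ for all $t\le4T$, and $\sum_{t\le4T}Q(t+1)\le C_1BT$.
- **(c)** If a class is productive at a time $t\le4T$, then $\kappa L_0\le T$. If in addition $\kappa W>B$, then $t>\tau_{\kappa W}+\kappa L_0$.

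Indeed, (a) has probability above $c_0/2$. Doob's and Markov's inequalities bound the failure probability of (b) by $c_0/8$. Using (8) with $z=\kappa W$ and $s=\lfloor\kappa L_0\rfloor$, a union bound over the classes shows that (c) fails with probability $O(I^2\kappa)\le c_0/8$.

Fix a sample path satisfying (a)–(c), and let $C_2=4(C_1+1)\ge8$.

*Case 1: some class that is productive at time $4T$ has $\kappa W\le C_2B$.* Then $W+B\lesssim B/\kappa$ and $L_0\le T/\kappa$. By (6), the left side of (7) is $\lesssim BT/\kappa^2$, as required.

*Case 2: every such class has $\kappa W>C_2B$.* Let $t_0=\tau_{C_2B}$. By (c), $G(t)<2B$ for $t\le\min\{t_0,4T\}$. So (a) forces $t_0<2T$.

Let $\sigma$ be the first time after $t_0$ with $G(\sigma)\ge D(\sigma)/2$. For $t_0\le t\le\min\{\sigma,4T\}$, (1) and (b) give
$$Q(t+1)\ge D(t)/2-1-C_1B\ge D(t)/4.\tag{9}$$
If $\sigma>4T$, summing (9) would give at least $C_2BT/2>C_1BT$, contradicting (b). So $\sigma\le4T$.

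Put $z^*=D(\sigma)\ge8B$ and $t_1=\max\{t_0,\tau_{z^*/2}\}$. Then $G(t_1-1)\le z^*/4$: either $t_1-1\le t_0$ and $G(t_1-1)<2B$, or $G(t_1-1)<D(t_1-1)/2<z^*/4$.

So $G$ gains at least $z^*/4$ in periods $t_1,\dots,\sigma$. Some class $\theta$ supplies at least $z^*/(8I)\ge B/I$ of this gain, which takes at least $z^*/(16I\theta)$ periods. In each of these periods $Q(t+1)\ge z^*/8$ by (9). Thus (b) gives $(z^*)^2/\theta\lesssim IBT$.

This class is productive at time $\sigma$, so (c) gives $\sigma>\tau_{\kappa W}+\kappa L_0$. In particular $z^*\ge\kappa W$, and therefore $W^2/\theta\lesssim IBT/\kappa^2$. Summing (9) from $\tau_{\kappa W}$ to $\sigma$ also gives $\kappa^2WL_0\lesssim BT$. Since $W\ge B$ in this case, (7) follows. ∎

## 4 The price of not knowing the instance

**Lower Bound.** Our main result is that no policy approaches the cost in Theorem 1 on all instances.

**Theorem 2.** *For every $K$, every $\varepsilon_0>0$ and every policy $\pi$, there is an instance with $K$ servers, $\lambda=1/2$ and traffic slackness in $(0,\varepsilon_0]$ on which*
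$$\mathrm{Cost}(\pi)\gtrsim\frac{K^{1/3}}{\ell^4}\,\mathrm{OPT}.$$

By (3), for large $K$ the same instance satisfies
$$\mathrm{TCLQ}(\pi)\gtrsim\frac{K^{1/3}}{\ell^4}\Big(\inf_{\pi'}\mathrm{TCLQ}(\pi')+\frac1\varepsilon\Big).$$

**Upper Bound.** The following policy tries every plausible margin under a doubling budget $h$. It uses only $K$ and an absolute constant $a$, which is fixed in Section 4.2.

> **Algorithm Sweep.** For each level $h=32,64,128,\dots$, and for each power of two $\theta$ with $32/h\le\theta\le\min\{1,a\ell K/h\}$:
>
> 1. *Guarded search.* Run a fresh $\mathrm{Search}(\theta)$. If a trial reaches $h/\theta$ pulls, nominate its server and stop. Otherwise stop after $h^2$ pulls, or as soon as the sum of $-Y$ over some run of consecutive pulls of this search exceeds $h$.
> 2. *Probation.* If a server was nominated, pull it until the first $n$ at which the sum of $Y$ over its $n$ probation pulls is at most $2n/h-h$. This may never happen.

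**Theorem 3.** *On every instance, $\ \mathrm{Cost}(\mathrm{Sweep})\lesssim\ell^7K^{1/3}\,\mathrm{OPT}$.*

The proof shows that Sweep nearly matches the best search that starts immediately, and that waiting saves at most a factor $K^{1/3}$.

**Lemma 7.** *On every instance, $\ \mathrm{Cost}(\mathrm{Sweep})\lesssim\ell\inf_{0<\theta\le\varepsilon}F(\theta)$.*

*Proof of Theorem 3.* Take an admissible triple and let $b=H(\delta,\theta,t)$. Then $L(\theta)\le t\le b^2$ and $W(\theta)L(\theta)\le bt\le b^3$. By (4), $W(\theta)\le K/\theta$ and $W(\theta)\le\theta L(\theta)$. Hence
$$W(\theta)^3\le K\,W(\theta)L(\theta)\le Kb^3,$$
so $F(\theta)\lesssim\ell K^{1/3}b$. Lemma 7 gives $\mathrm{Cost}(\mathrm{Sweep})\lesssim\ell^2K^{1/3}H$, and Theorem 1 completes the proof. ∎

### 4.1 Proof of the lower bound (Theorem 2)

We run $\pi$ on a reference system with no stabilizing server and record how much service it has lost by a fixed time. If the loss is very large, $\pi$ does badly on an instance that needs almost no search. Otherwise some instance hides a fast server just beyond what $\pi$ has paid for.

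We may assume that $K$ is large, since $\mathrm{Cost}(\pi)\ge\mathrm{OPT}$, and that $\varepsilon_0\le1/4$.

**The instances.** Let $I=\lceil\log_2K\rceil$ and $n=\lfloor K/(2I)\rfloor$. For $j=1,\dots,I$, set $\theta_j=2^{-j}\varepsilon_0$ and $z_j=n/\theta_j$. Let $z_0=0$ and $T=\lceil z_1^2\rceil$.

The reference system has $\lambda=1/2$ and, for each $j$, a group of $n$ servers with margin $-\theta_j$. The remaining servers, at least $K/2$ of them, have margin zero. We modify it in two ways.

- In instance $(j,k)$, server $k$ of group $j$ has margin $+\theta_j$.
- In instance $*$, every server of margin zero gets margin $\gamma=c/\sqrt T$, for a small absolute constant $c$.

All these instances have slackness in $(0,\varepsilon_0]$. For fixed $j$, the instances $(j,k)$ are relabelings of one another, so they share the values $\mathrm{Cost}_j(\pi)$ and $\mathrm{OPT}_j$.

In each instance, (4) gives $W(-\delta)\le2/\delta$. For $(j,k)$, apply Lemma 1 and (4) with $\theta=\theta_j$, $t=K^{4/3}/\theta_j^2$ and $\delta=t^{-1/2}$. For $*$, use $\theta=\delta=\gamma$ and $t=2/\gamma^2$. This gives
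$$\mathrm{OPT}_j\lesssim\frac{\ell^2K^{2/3}}{\theta_j}=\frac{\ell^2K^{2/3}}n\,z_j,\qquad \mathrm{OPT}_*\lesssim\ell^2z_1\lesssim\frac{\ell^2}K\,z_I.\tag{10}$$

**Change of measure.** Let $\Pr_0$ be the law of the reference system. Compute $D$ and $M$ from the reference margins, so that both are functions of the observed history. Then $Q(t+1)=D(t)+M(t)$ on every history.

Let $E\subseteq\{D(t)<z_j\}$ be an event determined by the first $t$ periods. We claim that
$$\frac1n\sum_{k\in\text{group }j}\Pr\nolimits_{j,k}(E)\ge e^{-11}\Big(\Pr\nolimits_0(E)-\frac{25}n\Big).\tag{11}$$

Let $\Gamma_k$ be the log-likelihood ratio of $(j,k)$ to the reference system after $t$ periods. Under $\Pr_0$, the sum $\sum_k\Gamma_k$ is a random walk that takes one step at each pull of group $j$. Its steps are $\pm\beta$, where $\beta=\ln\frac{1+2\theta_j}{1-2\theta_j}\le5\theta_j$, and they have mean $-2\theta_j\beta\ge-10\theta_j^2$.

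On $E$ the walk has taken at most $z_j/\theta_j=n/\theta_j^2$ steps. By Kolmogorov's inequality, it stays at or above $-11n$ for that many steps, except with probability $25/n$. Whenever $\sum_k\Gamma_k\ge-11n$, Jensen's inequality gives $\frac1n\sum_ke^{\Gamma_k}\ge e^{-11}$. Integrating over $E$ proves (11).

The relative entropy between the reference system and instance $*$ over $2T$ periods is $O(\gamma^2T)=O(c^2)$. By Pinsker's inequality, we may fix $c$ so that their total variation distance is at most $c_0/4$.

**The trade-off.** For $T\le t<2T$, partition the event $\{M(t)\ge c_0\sqrt t\}$ into the events $E_j(t)$, on which $z_{j-1}\le D(t)<z_j$, and the event $E_*(t)$, on which $D(t)\ge z_I$. Their probabilities under $\Pr_0$ sum to at least $c_0$.

On $E_j(t)$ we have $Q(t+1)\ge z_{j-1}+c_0z_1\ge c_0z_j/2$. On $E_*(t)$ we have $Q(t+1)\ge z_I$. Apply the changes of measure, then Markov's inequality, and average over $t$:
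$$c_0\le C\sum_{j=1}^I\frac{\mathrm{Cost}_j(\pi)}{z_j}+\frac{2\,\mathrm{Cost}_*(\pi)}{z_I}+\frac{25I}n+\frac{c_0}4.$$

For large $K$ we have $25I/n\le c_0/4$. Let $\rho$ be the largest ratio $\mathrm{Cost}(\pi)/\mathrm{OPT}$ among these instances. Then (10) gives
$$1\lesssim\rho\,\ell^2\Big(\frac{IK^{2/3}}n+\frac1K\Big)\lesssim\frac{\rho\,\ell^4}{K^{1/3}}.\qquad∎$$

### 4.2 Queue length bound for Sweep (Lemma 7)

Let $F_0=\inf_\theta F(\theta)$. By (4), $F(\theta)\ge1/\theta$, so $F_0\ge1$.

**Large levels are rarely left.** We show that, for $a$ large enough, a level $h\ge aF_0$ is left with conditional probability at most $1/8$ once it is entered. In this step the implied constants do not depend on $a$.

Let $\theta_0$ be the largest power of two that is at most $\min\{1,a\ell K/h\}$. Let $\theta$ minimize $F$ among the powers of two that are at most $\min\{\theta_0,\varepsilon\}$. We claim that $F(\theta)\lesssim h/a$.

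Take $\theta'$ with $F(\theta')\le2F_0$. If $\theta'\le\theta_0$, rounding it down to a power of two multiplies $F$ by at most $4$. Otherwise $\theta_0<\varepsilon<1$, so $\theta_0\ge a\ell K/(2h)$, and (4) gives $F(\theta_0)\lesssim h/a$. This proves the claim. Since $\theta\ge1/F(\theta)$, the value $\theta$ is in the sweep at level $h$ when $a$ is large.

Minimality also gives $m(\theta/4)\le16\,m(\theta)$. Otherwise, passing to $\theta/4$ would decrease $L$ and would not increase $W$.

Consider $\mathrm{Search}(\theta)$ run until its first nomination, without the guards. By Lemma 4 and the bound on $m(\theta/4)$, it makes $O(1)$ trials in expectation of servers that are not poor. Each trial has at most $h/\theta$ pulls. So the expected total number of pulls is $\lesssim L(\theta)+h/\theta\lesssim h^2/a$. Each of the following events therefore has probability $O(1/a)$.

- The search takes at least $h^2$ pulls. This uses Markov's inequality.
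- $R>h/2$. This uses $\mathbb ER\lesssim F(\theta)$.
- A partial sum of the $\xi$'s in the search exceeds $h/4$ in absolute value. This uses Doob's inequality.
- A poor server is nominated. By the last claim of Lemma 4, this has probability $\lesssim(\theta/h)^2L(\theta)/\theta^2$.

If none of them occurs, no guard is triggered, and the nominee has margin above $\theta/4\ge8/h$. By Fact 2, its probation then ends with probability at most $e^{-12}$. We fix $a$ so that the total failure probability is at most $1/8$.

**The queue length.** Let $h_0\lesssim F_0$ be the first level that is at least $aF_0$, and let $h^\dagger$ be the last level entered. We have shown that $\Pr\{h^\dagger\ge2^ih_0\}\le8^{-i}$ for $i\ge0$.

For a pull $j$ at level $h$, write $-Y_j=(\xi'_j-1/h)+v_j$, where
$$(\xi'_j,v_j)=\begin{cases}(\xi_j,\ 1/h-x(j))&\text{in a probation},\\ (0,\ 1/h-Y_j)&\text{in a guarded search}.\end{cases}$$

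Over any run of consecutive pulls, a guarded search contributes at most $2h+1$ to $\sum v_j$. A probation of a server with margin $x\ge1/h$ contributes at most zero. If $x<1/h$, Wald's identity bounds the expected length of the probation by $(h+3)/(2/h-x)$, so its expected contribution is at most $h+3$.

Each level has $O(\ell)$ searches and probations. So the $v_j$ add at most$$O(\ell)\sum_hh\Pr\{h^\dagger\ge h\}\lesssim\ell h_0$$
to the expectation of the maximum in (2).

The remaining terms add at most $U_n^{(h^\dagger)}$, where $U^{(h)}$ is the process reflected at zero with increments $\xi'_j-1/h$ at all pulls. By Cauchy–Schwarz and Fact 3,
$$\mathbb EU_n^{(h^\dagger)}\le\sum_h2h\sqrt{\Pr\{h^\dagger=h\}}\lesssim h_0.$$
Hence $\mathbb EZ_n\lesssim\ell F_0$ for all $n$, and (2) completes the proof. ∎

## 5 Conclusions

On individual instances, the $\tilde O(K/\varepsilon)$ guarantee of [FLW] can be improved down to the quantity $H$ of Theorem 1, and no further. A single policy can secure this improvement only up to a factor $\tilde\Theta(K^{1/3})$. Time averaging rewards a search that is delayed and then repaid quickly, and an uninformed policy cannot know whether its search will be repaid. A single queue is a special case of the multi-queue systems and networks in [FLW], so the barrier applies to those classes too.

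We have not matched the powers of $\ln K$ or treated arrival rates near $0$ or $1$. Our characterization also does not resolve TCLQ below the scale $1/\varepsilon$, where learning costs less than the congestion under full information.

## Appendix: Standard martingale facts

**Fact 1.** *Let $M$ be a martingale with $M(0)=0$, increments bounded by $2$, and conditional variances at least $3/16$. Then $\Pr\{M(t)\ge c_0\sqrt t\}\ge c_0$ for all $t\ge1$ and an absolute constant $c_0>0$.*

*Proof.* We have $\mathbb EM(t)^2\ge3t/16$, and Azuma's inequality gives $\mathbb EM(t)^4\lesssim t^2$. By Hölder's inequality, $\mathbb EM(t)^+=\frac12\mathbb E|M(t)|\gtrsim\sqrt t$. Apply the Paley–Zygmund inequality to $M(t)^+$. ∎

In the next two facts, $(\xi_n)$ is a martingale difference sequence, and each $\xi_n$ lies conditionally in an interval of length $2$. Hoeffding's lemma then gives $\mathbb E[e^{r\xi_n}\mid\text{past}]\le e^{r^2/2}$.

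**Fact 2.** *For $b,g>0$, $\ \Pr\{\exists n:\sum_{j\le n}\xi_j\ge b+gn\}\le e^{-2gb}$.*

*Proof.* Apply Ville's inequality to the supermartingale $\exp(2g\sum_{j\le n}\xi_j-2g^2n)$. ∎

**Fact 3.** *Let $0<r\le1$, $U_0=0$ and $U_n=(U_{n-1}+\xi_n-r)^+$. Then $\mathbb EU_n^2\le4/r^2$ for all $n$.*

*Proof.* The function $\phi(v)=e^{rv}-rv$ is minimized at zero, so $\phi(v^+)\le\phi(v)$. Therefore $\mathbb E\phi(U_n)\le e^{-r^2/2}\,\mathbb E\phi(U_{n-1})+r^2$, and induction gives $\mathbb E\phi(U_n)\le3$. Finally, $\phi(v)\ge1+r^2v^2/2$ for $v\ge0$. ∎
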